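# Discounting Gives Nearly Minimax Ambiguity Sets for Vector Autoregressive Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a Wasserstein ambiguity set for the next state of a $d$-dimensional vector autoregression from one trajectory of length $n$. The set uses discounted least squares and needs only a sub-Gaussian bound on the i.i.d. noise. It covers the transition matrix with prescribed probability, whatever that matrix and the initial state may be. Let $M$ be the product of the moduli of the eigenvalues outside the unit circle, and let $\Lambda_0=d^2/n+\log M$. When $\Lambda_0$ is small, not knowing the matrix enlarges the Wasserstein radius by at most order $\sqrt{d\Lambda_0}$. Here the condition and the bound involve logarithmic factors and the sub-Gaussian constants of the noise and its whitened version. For Gaussian noise, we show that no decision rule improves this rate in the worst case. We also show that undiscounted least-squares ellipsoids can be wider by a factor of order $\sqrt{n\Lambda_0/d}\ge\sqrt d$, up to logarithms, even though the model does not change over time.

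## 1. Introduction

A decision maker who has observed a time series up to time $n$ would like to solve
$$\min_{x\in\mathcal D}\ \mathbb E\big[h(x,y_{n+1})\mid y_0,\dots,y_n\big].$$
The conditional law is unknown. Distributionally robust optimization replaces it by the worst member of an ambiguity set $\mathcal P$ built from the data. For independent observations, Wasserstein balls give tractable problems [2, 3], and concentration inequalities give their radii [4].

Dou and Anitescu [1] extended this approach to the vector autoregression (VAR)
$$y_{t+1}=Ay_t+\xi_t,\qquad y_t\in\mathbb R^d. \tag{1}$$
Their adversary picks a matrix from a confidence set $\Omega$, and then a noise law near the residuals of that matrix. For convex-concave losses they obtain a finite saddle point problem.

The choice of $\Omega$ remains unresolved in [1]. Its radius comes from an inequality for fixed weights, applied to least-squares weights that depend on the noise, and it is then tuned empirically. The later residual-based theory of Kannan, Bayraksan and Luedtke [5] takes bounds on the regression error, at the current covariate and on the sample, as an assumption.

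Such bounds are hard to obtain at the single, data-dependent point $y_n$. The identification results of [6, 7] control $\|\hat A-A\|$, with constants that depend on Gramians or on the Jordan form. Multiplying them by $\|y_n\|$ gives no vanishing bound even for $A=\operatorname{diag}(1,0)$. With repeated explosive roots, least squares can be inconsistent [8]. The uniform confidence regions of [9] are asymptotic and restrict the roots. The guarantees of [10] are summed over time. Those of [11] concern the last step and need no mixing, but they require stationarity and hold in expectation. Self-normalized ellipsoids [12] are valid for arbitrary predictable regressors, but at that level of generality no useful scale-free bound on their radius exists [13].

We determine, up to logarithms, how large the ambiguity set must be. Write $M(A)=\prod_i\max(1,|\lambda_i(A)|)$ and $\Lambda_0=d^2/n+\log M(A)$.

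1. We give an explicit convex set $\Omega$ that is valid for every $A$ under sub-Gaussian noise. If $\Lambda_0$ is small, it adds at most $\sqrt{d\Lambda_0}$ to the Wasserstein radius, up to logarithms and noise constants (Theorem 3.2). Neither $\|A\|$, a condition number, a mixing time nor $y_0$ enters. The theorem also covers exogenous inputs that are integrated linear processes with unknown spectrum.
2. With Gaussian noise and a linear loss, every decision rule has worst-case regret of order at least $\sqrt{d\Lambda_0}$ (Theorem 5.2).
3. For $d\ge8$ and $\Lambda_0\le1$, there are Gaussian systems on which, with constant probability, every undiscounted least-squares ellipsoid containing $A$ gives an ambiguity set of diameter at least of order $\sqrt n\,\Lambda_0$ (Theorem 5.3).

For nonexplosive systems the optimal rate is therefore $d^{3/2}/\sqrt n$, while undiscounted ellipsoids can have width $d^2/\sqrt n$. Discounting is normally used to track drifting parameters, as in [14]. Here it serves to limit the error that least squares accumulates by fitting the noise. The main technical step shows that a suitable amount of discounting leaves the newest observation with small leverage (Theorem 4.5).

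## 2. Model and Robust Formulation

We work with the regression
$$y_{t+1}=Az_t+\xi_t,\qquad A\in\mathbb R^{d\times p},\quad p\ge d, \tag{2}$$
and observe $z_0,\dots,z_n$ and $y_1,\dots,y_n$. Model (1) is the case $z_t=y_t$.

Throughout, $n\ge2$ and $0<\delta\le1/2$. The letters $c,C$ denote positive absolute constants, and $\|\cdot\|$ is the Euclidean or spectral norm. A random vector $\xi$ is *$R$-sub-Gaussian* if $\mathbb Ee^{\langle a,\xi\rangle}\le e^{R^2\|a\|^2/2}$ for all $a$. This includes the centered noise with $\|\xi\|\le R$ considered in [1].

**Assumption 2.1.** The $\xi_t$ have a common $R$-sub-Gaussian law $F$, and $R$ is known. There is a filtration such that $z_t$ is $\mathcal F_t$-measurable, while $\xi_t$ is $\mathcal F_{t+1}$-measurable and independent of $\mathcal F_t$.

Validity requires only this assumption. The next one is used to bound the size of the set, and the procedure needs none of its parameters. For a polynomial $\chi(\zeta)=\sum_j\chi_j\zeta^j=\prod_{i=1}^q(1-\lambda_i\zeta)$, where $\lambda_i=0$ is allowed, put
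$$(\chi*z)_t=\sum_j\chi_jz_{t-j},\qquad M(\chi)=\prod_i\max(1,|\lambda_i|).$$
The number $M(\chi)$ is the Mahler measure of $\chi$.

**Assumption 2.2.** For some real polynomial $\chi$ of this form,
$$(\chi*z)_t=u_t:=\sum_{j\in\mathbb Z}\Psi_j\eta_{t-j}\quad(t\ge q),\qquad \sum_j\|\Psi_j\|_F^2<\infty .$$
The $\eta_t\in\mathbb R^k$ are independent, have identity covariance, and are $K$-sub-Gaussian with $K\ge1$. The initial values $z_0,\dots,z_{q-1}$ are arbitrary. We write $M=M(\chi)$.

For model (1), take $\chi(\zeta)=\det(I-\zeta A)$. The Cayley–Hamilton theorem gives
$$(\chi*y)_t=\sum_{i=1}^d\Big(\sum_{j<i}\chi_jA^{i-1-j}\Big)\xi_{t-i}\qquad(t\ge d).$$
So Assumption 2.2 holds with $p=q=d$ and $M=M(A)$. Here $\eta_t$ is $\xi_t$ whitened on the range of its covariance. For Gaussian noise, $K=1$ whatever the covariance.

The same identity covers $z_t=(y_t,s_t)$ with an input $s_t$. If $\chi_s*s$ and $\xi$ are linear processes in a common $\eta$, multiply the polynomial of the autoregressive block by $\chi_s$. This includes intercepts, trends and long-memory inputs.

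### Wasserstein Balls

Let $d_w$ be the 2-Wasserstein distance, and let $\mathbb B(P,\varepsilon)$ be the closed ball of radius $\varepsilon$ about $P$. A candidate matrix $B$ has residual law
$$F_n(B)=\frac1n\sum_{t<n}\delta_{y_{t+1}-Bz_t}.$$
Following [1], a set $\Omega$ of matrices and a radius $\varepsilon\ge0$ define
$$\mathcal P=\big\{\text{law of }Bz_n+\xi,\ \xi\sim F'\ :\ B\in\Omega,\ d_w(F',F_n(B))\le\varepsilon\big\}. \tag{3}$$
If $A$ were known, we would use $\mathbb B(P^*,\varepsilon)$, where $P^*=\frac1n\sum_{t<n}\delta_{Az_n+\xi_t}$. We measure $\mathcal P$ against this ball.

## 3. Problem Formulation and Main Result

Let $\Gamma=\{0\}\cup\{2^{-j}:j\in\mathbb Z,\ 0\le j\le\log_2n\}$. For a discount rate $\gamma\ge0$, define the Gram matrix and the leverage by
$$V_t^\gamma=\sum_{s=0}^te^{-\gamma(t-s)}z_sz_s^\top,\qquad \ell_t^\gamma=z_t^\top(V_t^\gamma)^+z_t\in[0,1].$$
Equivalently, $\ell_t^\gamma$ is the least $\ell\ge0$ for which $z_tz_t^\top\preceq\ell V_t^\gamma$.

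Let $\hat A_\gamma$ minimize $\sum_{t<n}e^{-\gamma(n-1-t)}\|y_{t+1}-Bz_t\|^2$ over $B$. Set
$$r_\gamma^2=8R^2\Big(\sum_{t<n}e^{-\gamma(n-1-t)}\ell_t^\gamma+4\log\frac{5^d|\Gamma|}{\delta}\Big)$$
and
$$\Omega=\Big\{B:\ \big\|(B-\hat A_\gamma)(V_{n-1}^\gamma)^{1/2}\big\|\le r_\gamma\ \text{ for all }\gamma\in\Gamma\Big\}. \tag{4}$$
The robust problem is to minimize $\hat\Phi(x)=\sup_{P\in\mathcal P}\mathbb E_Ph(x,\cdot)$ over $x\in\mathcal D$.

### Reformulation

The set (4) is described by $O(\log n)$ linear matrix inequalities. The reformulation of [1] therefore carries over.

**Proposition 3.1** (after [1]). *If $h(x,\cdot)$ is finite and concave, then $\hat\Phi(x)$ is the supremum of $\frac1n\sum_{t<n}h(x,Bz_n+\xi_t')$ subject to*
$$B\in\Omega,\qquad \frac1n\sum_{t<n}\|\xi'_t-y_{t+1}+Bz_t\|^2\le\varepsilon^2 .$$
*If also $\mathcal D$ and $h(\cdot,y)$ are convex, the robust problem is a finite convex-concave saddle point problem.*

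*Proof.* Each feasible point defines an $n$-point law in $\mathcal P$. Conversely, couple $F'$ optimally with $F_n(B)$, and let $\xi_t'$ be the mean of the mass coupled to residual $t$. By Jensen's inequality, this replacement does not raise the transport cost or lower the objective. The constraints are jointly convex, and the objective is jointly concave, in $(B,\xi')$. ∎

The following theorem is the main result.

**Theorem 3.2.** *Let Assumption 2.1 hold, and define $\mathcal P$ by (3) and (4).*

*(a) With probability at least $1-\delta$, we have $A\in\Omega$, and hence $\mathbb B(P^*,\varepsilon)\subseteq\mathcal P$.*

*(b) Let Assumption 2.2 hold as well, and put*
$$L=\log(n/\delta),\qquad J=q+K^4pL,\qquad \Lambda=\frac{J^2}{n}+\log M .$$
*If $\Lambda\le c$, then with probability at least $1-2\delta$, for all $\varepsilon\ge0$,*
$$\mathbb B(P^*,\varepsilon)\subseteq\mathcal P\subseteq\mathbb B(P^*,\varepsilon+\Delta),\qquad \Delta=CR\sqrt{J\Lambda}.$$

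For model (1), part (b) applies when $n\ge CK^8d^2L^2$ and $\log M(A)\le c$. It then gives
$$\Delta\le CRK^6\sqrt{\frac{d^3L^3}{n}+dL\log M(A)}. \tag{5}$$

We prove the theorem in §4. To state its consequence for decisions, let $\Phi(x)=\mathbb E_{\xi\sim F}h(x,Az_n+\xi)$ be the true conditional cost. Let $\Phi^*(x)=\mathbb E_{P^*}h(x,\cdot)$.

**Corollary 3.3.** *Suppose that every $h(x,\cdot)$ is $b$-Lipschitz and that $\hat x$ minimizes $\hat\Phi$. On the event of Theorem 3.2(b),*
$$\Phi(\hat x)\le\inf_{\mathcal D}\Phi+2\sup_{\mathcal D}|\Phi-\Phi^*|+b(\varepsilon+\Delta).$$
*If also $d_w(F,F_n(A))\le\varepsilon$, then*
$$\Phi(\hat x)\le\hat\Phi(\hat x)\le\inf_{\mathcal D}\Phi+b(2\varepsilon+\Delta).$$

*Proof.* The two inclusions give $\Phi^*\le\hat\Phi\le\Phi^*+b(\varepsilon+\Delta)$, which proves the first claim. Under the extra condition, the true conditional law lies in $\mathcal P$. It is then within $2\varepsilon+\Delta$ of every member of $\mathcal P$. ∎

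The extra condition involves only the i.i.d. innovations, so [4] supplies $\varepsilon$, with the usual dependence on dimension. Linear losses avoid that dependence. Let $h(x,y)=-\langle x,y\rangle$ with $\mathcal D$ in the unit ball. With probability at least $1-\delta$,
$$\sup_{\mathcal D}|\Phi-\Phi^*|\le\Big\|\frac1n\sum_{t<n}\xi_t\Big\|\le CR\sqrt{\frac{d+L}{n}} .$$
The choice $\varepsilon=0$ then has regret at most $C\Delta$ with probability at least $1-3\delta$.

## 4. Concentration Inequalities

We begin with coverage. The recursion in the proof is a discounted form of one used by Lai and Wei [15].

**Lemma 4.1** (Coverage). *Under Assumption 2.1, $\mathbb P(A\in\Omega)\ge1-\delta$.*

*Proof.* Fix $\gamma$ and a unit vector $\theta\in\mathbb R^d$, and drop the superscript $\gamma$. Put $\beta=e^{-\gamma}$ and
$$e_t=\theta^\top\xi_t/R,\qquad Z_t=\sum_{s\le t}\beta^{t-s}z_se_s,\qquad X_t=Z_t^\top V_t^+Z_t .$$
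Set $Z_{-1}=0$, $V_{-1}=0$ and $X_{-1}=0$. By the normal equations,
$$R^2X_{n-1}=\|\theta^\top(\hat A_\gamma-A)V_{n-1}^{1/2}\|^2 .$$

Let $v=\beta V_t^+Z_{t-1}$ and $a_t=v^\top z_t$. Both are $\mathcal F_t$-measurable, and
$$\beta^2Z_{t-1}^\top V_t^+Z_{t-1}=\beta\big(2v^\top Z_{t-1}-v^\top V_{t-1}v\big)-a_t^2\le\beta X_{t-1}-a_t^2 .$$
Hence $X_t\le\beta X_{t-1}+2a_te_t-a_t^2+\ell_te_t^2$. With $\omega_t=\beta^{n-1-t}\le1$, iteration gives
$$X_{n-1}\le\sum_{t<n}\omega_t\big(2a_te_t-a_t^2+\ell_te_t^2\big).$$

Conditionally on $\mathcal F_t$, the sub-Gaussian bound gives
$$\mathbb E\,e^{\omega_t(2a_te_t-a_t^2)/4}\le1,\qquad \mathbb E\,e^{\omega_t\ell_te_t^2/4}\le(1-\omega_t\ell_t/2)^{-1/2}\le e^{\omega_t\ell_t/2}.$$
By Cauchy–Schwarz and successive conditioning, $\mathbb E\exp(X_{n-1}/8-\sum_t\omega_t\ell_t/4)\le1$. Thus $X_{n-1}\le2\sum_t\omega_t\ell_t+8\log(1/\delta')$ with probability at least $1-\delta'$.

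Take a union bound over $\Gamma$ and over a $\frac12$-net of the unit sphere with at most $5^d$ points. The spectral norm is at most twice the maximum over the net. ∎

We turn to the leverages, starting with noise-free sequences. The polynomial used below is of the type introduced by Halász [16]. One-sided filters with squared norm of order $r^2/n$, for nonexplosive recurrences of order $r$, appear in [17].

**Lemma 4.2** (Last value of a recurrence). *Let $\psi(\zeta)=\prod_{i=1}^r(1-\lambda_i\zeta)$. If $w\in\mathbb C^{n+1}$ satisfies $(\psi*w)_t=0$ for $r\le t\le n$, then*
$$|w_n|^2\le\big(2\log M(\psi)+Cr^2/n\big)\|w\|^2 .$$

*Proof.* The cases $r=0$ and $r>n$ are trivial. Otherwise let $m=\lfloor n/r\rfloor$ and
$$f(\theta)=\frac1{(m+1)^2}\Big|\sum_{j=0}^me^{ij\theta}\Big|^2 .$$
On $[-\pi,\pi]$ we have $1-f\ge c\min(1,m^2\theta^2)$ and $f\le\pi^2/(m\theta)^2$. So the mean of $\log(1-f)$ is at least $-C/m$.

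By the Fejér–Riesz theorem, $1-f=\kappa|(1-\zeta)g(\zeta)|^2$ at $\zeta=e^{i\theta}$. Here $\deg g\le m-1$, $g(0)=1$, and $g$ has no zero in the open unit disc. Jensen's formula gives $\log\kappa\ge-C/m$. Therefore $|(1-\zeta)g(\zeta)|^2\le e^{C/m}$ on the closed disc.

Put $g_i(\zeta)=g(\lambda_i\zeta)$ if $|\lambda_i|\le1$, and $g_i(\zeta)=g(\zeta/\bar\lambda_i)$ otherwise. In the second case, $|1-\lambda_i\zeta|=|\lambda_i|\,|1-\zeta/\bar\lambda_i|$ on the unit circle. By Parseval's identity, the polynomial $\varphi=\psi\prod_ig_i$ satisfies
$$\varphi_0=1,\qquad 1+\sigma:=\sum_j|\varphi_j|^2\le M(\psi)^2e^{Cr^2/n}.$$

Since $\deg\prod_ig_i\le n-r$, we have $(\varphi*w)_n=0$. Cauchy–Schwarz gives $|w_n|^2\le\sigma\sum_{t<n}|w_t|^2$. Hence
$$|w_n|^2\le\frac{\sigma}{1+\sigma}\|w\|^2\le\log(1+\sigma)\,\|w\|^2. \qquad∎$$

For the next two lemmas, suppose that Assumption 2.2 holds with finitely many nonzero $\Psi_j$, and that $p,q\le n$. Fix $\gamma\ge0$, and stack the relevant $\eta_t$ into one vector $\eta$.

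Let $H_0$ be the matrix that maps $(s_t)_{t=0}^n$ to $((\chi*s)_t)_{t=q}^n$. It has full row rank. Put
$$D=\operatorname{diag}\big(e^{-\gamma(n-t)/2}\big)_{t=0}^n,\qquad H=H_0D^{-1}.$$
For $v\in\mathbb R^p$, let $w^v=D(v^\top z_t)_{t=0}^n$. Then
$$\|w^v\|^2=v^\top V_n^\gamma v,\qquad w^v_n=v^\top z_n,\qquad Hw^v=G_v\eta,$$
where the matrix $G_v$ is deterministic and linear in $v$. With $\mathbf e$ the last coordinate vector, define
$$T_v=HH^\top+G_vG_v^\top,\qquad S_v=I-H^\top T_v^{-1}H,$$
$$Q_v=G_v^\top T_v^{-1}G_v,\qquad a_v=G_v^\top T_v^{-1}H\mathbf e .$$
Both $S_v$ and $Q_v$ lie between $0$ and $I$. Direct substitution gives
$$w^v_n=\mathbf e^\top S_vw^v+a_v^\top\eta,\qquad \|a_v\|^2=(S_v-S_v^2)_{nn}\le(S_v)_{nn}, \tag{6}$$
and
$$\eta^\top Q_v\eta=(w^v)^\top(I-S_v)w^v\le\|w^v\|^2. \tag{7}$$
None of $T_v,S_v,Q_v,a_v$ depends on the initial values.

The next lemma writes $S_v$ as an average of projections onto solutions of short recurrences. Avron et al. [18] bound ridge leverages of stationary kernels by reducing to sparse Fourier sums through column selection. We use instead the expected-projection formula for determinantal sampling (see [19]), which is exact.

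**Lemma 4.3** (Endpoint of the smoother). *With $\nu=\operatorname{tr}Q_v$,*
$$(S_v)_{nn}\le2\log M+\gamma(q+\nu)+C\,\frac{(q+\nu)^2+\nu}{n}.$$

*Proof.* The matrix $G_vG_v^\top$ is the Toeplitz matrix of a nonnegative trigonometric polynomial. Exact quadrature at roots of unity writes it as a finite sum $\sum_jf_jf_j^*$, where $(f_j)_t=c_je^{i\theta_jt}$. Put $U=(HH^\top)^{-1/2}H$, $b_j=(HH^\top)^{-1/2}f_j$ and $W=\sum_jb_jb_j^*$. Then
$$UU^*=I,\qquad I-S_v=U^*(I+W)^{-1}U .$$

Draw a subset $\mathcal I$ of indices with probability proportional to $\det\operatorname{Gram}(b_j:j\in\mathcal I)$. The normalizing constant is $\det(I+W)$. Let $P_{\mathcal I}$ be the orthogonal projection onto the span of the selected vectors. For any vector $b$, the Cauchy–Binet formula gives
$$\det(I+W+bb^*)-\det(I+W)=\sum_{\mathcal I}\det\operatorname{Gram}(b_j:j\in\mathcal I)\,\|(I-P_{\mathcal I})b\|^2 .$$
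The left side equals $\det(I+W)\,b^*(I+W)^{-1}b$. Thus $(I+W)^{-1}=\mathbb E(I-P_{\mathcal I})$, and
$$S_v=\mathbb E\,\Pi_{\mathcal I},\qquad \Pi_{\mathcal I}=I-U^*(I-P_{\mathcal I})U .$$

The matrix $\Pi_{\mathcal I}$ is the orthogonal projection onto $\{w:Hw\in\operatorname{span}(f_j:j\in\mathcal I)\}$. For such $w$, the sequence $D^{-1}w$ solves the recurrence of order $r=q+|\mathcal I|$ with polynomial
$$\psi(\zeta)=\chi(\zeta)\prod_{j\in\mathcal I}(1-e^{i\theta_j}\zeta).$$
So $w$ solves the recurrence with polynomial $\psi(e^{\gamma/2}\zeta)$, whose Mahler measure is at most $Me^{\gamma r/2}$. The entry $(\Pi_{\mathcal I})_{nn}$ is the supremum of $|w_n|^2$ over the unit ball of the range of $\Pi_{\mathcal I}$. Lemma 4.2 therefore gives
$$(\Pi_{\mathcal I})_{nn}\le2\log M+\gamma r+Cr^2/n .$$

Finally, $\mathbb Es^{|\mathcal I|}=\det(I+sW)/\det(I+W)$. Hence $|\mathcal I|$ is distributed as a sum of independent Bernoulli variables. Its mean is $\operatorname{tr}W(I+W)^{-1}=\nu$, and its variance is at most $\nu$. Taking expectations finishes the proof. ∎

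We now bound $\operatorname{tr}Q_v$ by the observed quantity in (7), for all $v$ at once. A net in $v$ would bring in condition numbers. We discretize the bounded rational functions $Q_v$ and $a_v$ instead.

**Lemma 4.4** (Uniform concentration). *With probability at least $1-\delta$, for every $v\in\mathbb R^p$,*
$$\operatorname{tr}Q_v\le2\eta^\top Q_v\eta+CK^4pL,\qquad |a_v^\top\eta|\le CK\sqrt{pL}\,\big(\|a_v\|+1/n\big).$$

*Proof.* *Step 1: diagonal blocks.* Fix $v$, and divide $Q=Q_v$ into $k\times k$ blocks $Q_{st}$. We claim that $\operatorname{tr}Q_{ss}\le1$.

Since $D\preceq I$, we have $Q\preceq G_v^\top(H_0H_0^\top+G_vG_v^\top)^{-1}G_v$. The right side is a principal submatrix of the projection onto the row space of $[H_0\ \ G_v]$.

After padding with zeros, these rows are translates of one nonzero, finitely supported sequence $f:\mathbb Z\to\mathbb R^{1+k}$. They lie in the range of the orthogonal projection on $\ell^2(\mathbb Z;\mathbb C^{1+k})$ with Fourier multiplier $\hat f\hat f^*/\|\hat f\|^2$. Each diagonal block of that projection has trace one, which proves the claim.

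*Step 2: fixed $v$.* Write $\eta^\top Q\eta=X+Y$, where $X=\sum_sX_s$ and $X_s=\eta_s^\top Q_{ss}\eta_s\ge0$. By Minkowski's inequality and Step 1,
$$\mathbb EX_s^2\le CK^4(\operatorname{tr}Q_{ss})^2\le CK^4\operatorname{tr}Q_{ss}.$$
Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get for $\alpha>0$
$$\mathbb Ee^{-2\alpha X}\le\exp\big((-2\alpha+C\alpha^2K^4)\operatorname{tr}Q\big).$$

For $Y$ we decouple as in [20]. If $\mathcal S$ is a uniformly random set of block indices, then $Y=4\,\mathbb E_{\mathcal S}\,\eta_{\mathcal S}^\top Q_{\mathcal S\mathcal S^c}\eta_{\mathcal S^c}$. Let $g$ be an independent standard Gaussian vector. Jensen's inequality and two uses of the sub-Gaussian bound give, for $128\alpha^2K^4\le1$,
$$\mathbb Ee^{-2\alpha Y}\le\mathbb Ee^{32\alpha^2K^2\|Q_{\mathcal S^c\mathcal S}\eta_{\mathcal S}\|^2}\le\mathbb Ee^{32\alpha^2K^4\|Q_{\mathcal S\mathcal S^c}g\|^2}\le e^{64\alpha^2K^4\operatorname{tr}Q}.$$
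The last step uses $\|Q\|\le1$ and $\|Q\|_F^2\le\operatorname{tr}Q$.

Take $\alpha=c/K^4$. Cauchy–Schwarz yields $\mathbb Ee^{-\alpha\eta^\top Q\eta}\le e^{-\alpha\operatorname{tr}Q/2}$. Together with the sub-Gaussian tail of $a_v^\top\eta$, this shows that for $s>0$, with probability at least $1-3e^{-s}$,
$$\operatorname{tr}Q_v\le2\eta^\top Q_v\eta+CK^4s,\qquad |a_v^\top\eta|\le K\sqrt{2s}\,\|a_v\|. \tag{8}$$

*Step 3: all $v$.* The rows of all the $G_v$ span a space $\mathcal H$ of dimension $N\le p(n+1)$. If $N=0$ there is nothing to prove. Otherwise, $Q_v$ and $a_v$ are supported on $\mathcal H$. In an orthonormal basis of $\mathcal H$, their $N^2+N$ entries lie in $[-1,1]$. Each has the form $P(v)/\det T_v$, where $P$ and $\det T_v>0$ are polynomials of degree at most $2(n+1)$.

We use Warren's theorem in the following form [21]. A family of $m\ge p$ real polynomials of degree at most $r$ in $p$ variables has at most $(8erm/p)^p$ sign patterns in $\{-,0,+\}^m$.

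Put $\tau=\delta/(3nN^2)$. Apply the theorem to the polynomials $P-j\tau\det T_v$, over all entries and all integers $|j|\le1+1/\tau$. There are at most $e^{CpL}$ patterns. Choose one representative for each. If $v'$ represents $v$, then corresponding entries differ by at most $\tau$, so
$$\|Q_v-Q_{v'}\|,\quad|\operatorname{tr}(Q_v-Q_{v'})|,\quad\|a_v-a_{v'}\|\ \le\ N\tau .$$

With probability at least $1-\delta/2$, (8) holds with $s=CpL$ at every representative. By Markov's inequality, the projection of $\eta$ onto $\mathcal H$ has squared norm at most $3N/\delta$ with probability at least $1-\delta/3$. On these events, replacing $v'$ by $v$ changes each of $\operatorname{tr}Q$, $\eta^\top Q\eta$, $a^\top\eta$ and $\|a\|$ by at most $1/n$. ∎

**Theorem 4.5** (Leverage of the newest observation). *Under Assumption 2.2, for each $\gamma\ge0$, with probability at least $1-\delta$,*
$$\ell_n^\gamma\le C\lambda,\qquad \lambda=J\gamma+\frac{J^2}{n}+\log M .$$

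*Proof.* The claim is trivial if $n<J^2$, so we may assume $p,q\le n$.

Suppose first that finitely many $\Psi_j$ are nonzero, and work on the event of Lemma 4.4. Take $v$ with $w^v\ne0$, and rescale it so that $\|w^v\|^2=K^4pL$. By (7) and Lemma 4.4, $q+\operatorname{tr}Q_v\le CJ$. Lemma 4.3 then gives $(S_v)_{nn}\le C\lambda$. By (6), and since $\lambda\ge1/n$,
$$|w^v_n|\le\sqrt{(S_v)_{nn}}\,\|w^v\|+CK\sqrt{pL}\Big(\sqrt{(S_v)_{nn}}+\frac1n\Big)\le C\sqrt\lambda\,\|w^v\| .$$
By homogeneity, $z_nz_n^\top\preceq C\lambda V_n^\gamma$. This holds simultaneously for all initial values.

For general $\Psi$, let $\mathcal E$ be the set of $(u_q,\dots,u_n)$ for which every solution of $\chi*z=u$ satisfies this matrix inequality. The set $\mathcal E$ is closed. The truncations of the series for $u$ converge in $L^2$, and each lies in $\mathcal E$ with probability at least $1-\delta$. The portmanteau theorem gives the same bound for $u$. ∎

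**Choice of $\gamma$ and proof of Theorem 3.2.** Part (a) follows from Lemma 4.1 by taking $B=A$ in (3).

For part (b), apply Theorem 4.5 at every time $2\le t\le n$ and every $\gamma\in\Gamma$, with failure probability $\delta/(n|\Gamma|)$. This increases $J$ by at most a constant factor. With probability at least $1-2\delta$, we then have $A\in\Omega$ and
$$\ell_t^\gamma\le C\Big(J\gamma+\frac{J^2}{t+1}+\log M\Big)\qquad(0\le t\le n,\ \gamma\in\Gamma). \tag{9}$$

Since $1/n\le\Lambda/J\le1$, some $\gamma\in\Gamma$ lies in $[\Lambda/J,2\Lambda/J]$. It satisfies $\gamma n\ge J\ge\log n$, and its discount weights sum to at most $2/\gamma$. Splitting the sum at $t=n/2$ gives
$$\sum_{t<n}e^{-\gamma(n-1-t)}\ell_t^\gamma\le\frac{C\Lambda}{\gamma}+CJ^2e^{-J/2}\log n\le CJ .$$
Hence $r_\gamma^2\le CR^2J$.

By (9), $\ell_n^\gamma\le C\Lambda\le\frac12$. From $z_nz_n^\top\preceq\ell_n^\gamma(V_{n-1}^\gamma+z_nz_n^\top)$ we obtain $z_nz_n^\top\preceq2\ell_n^\gamma V_{n-1}^\gamma$. Every $B\in\Omega$ therefore satisfies
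$$\|(B-A)z_n\|^2\le2\ell_n^\gamma(2r_\gamma)^2\le CR^2J\Lambda. \tag{10}$$

The constraint with $\gamma=0$ controls the residuals. By (9), $r_0^2\le CR^2n\Lambda\log n$. Since $d\log n\le J$,
$$d_w\big(F_n(B),F_n(A)\big)^2\le\frac1n\big\|(B-A)(V_{n-1}^0)^{1/2}\big\|_F^2\le\frac{4d\,r_0^2}{n}\le CR^2J\Lambda. \tag{11}$$
By (10), (11) and the triangle inequality, every law in $\mathcal P$ is within $\varepsilon+\Delta$ of $P^*$. ∎

## 5. Lower Bounds

In this section the model is (1), $M\ge1$ is a given number, and $\Lambda_0=d^2/n+\log M$. Both constructions rest on the cost of extrapolating a trend. A related quadratic dependence on the order of integration appears in the asymptotic forecast errors of [22].

**Lemma 5.1** (Extrapolating a trend). *Let $1\le m\le n$ and $\rho\ge1$. There is a real polynomial $P$ of degree less than $m$ such that $f_t=\rho^tP(t)$ satisfies $\sum_{t<n}f_t^2=1$ and*
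$$f_n^2\ge m^2/n\quad\text{if }\rho=1,\qquad f_n^2\ge2m\log\rho\quad\text{if }\rho>1 .$$

*Proof.* Let $W_N$ be the Gram matrix of the sequences $\rho^tt^j$, $j<m$, on $0\le t<N$. The largest possible $f_n^2$ is $\det W_{n+1}/\det W_n-1$.

The shift acts on the span of these sequences with determinant $\rho^m$. Dropping $t=0$ therefore gives $\det W_{n+1}\ge\rho^{2m}\det W_n$, which proves the second bound.

For $\rho=1$, the monic orthogonal polynomial of degree $j$ on $N$ consecutive integers has squared norm $c_j\prod_{i=-j}^j(N+i)$, with $c_j$ independent of $N$ [23, §2.8]. Hence
$$\frac{\det W_{n+1}}{\det W_n}=\prod_{j<m}\frac{n+1+j}{n-j}\ge1+\frac{m^2}{n}. \qquad∎$$

### 5.1. Arbitrary Decision Rules

**Theorem 5.2.** *Let $n\ge d\ge2$, $F=N(0,I_d)$ and $h(x,y)=-\langle x,y\rangle$. Let $\mathcal D$ be the unit ball in the last $\lfloor d/2\rfloor$ coordinates. For every decision rule $\hat x$, there are $y_0$ and $A$ with $M(A)\le M$ such that*
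$$\mathbb P\Big(\Phi(\hat x)-\min_{\mathcal D}\Phi\ge c\sqrt{d\Lambda_0}\Big)\ge c .$$

*Proof.* Let $m=\lfloor d/2\rfloor$. If $d$ is odd, let the first coordinate be independent noise and ignore it. By Lemma 5.1, one of the choices $\rho=1$ and $\rho=M^{1/m}$ gives a sequence $f$ with $f_n^2\ge c\Lambda_0$.

Let $A_1$ be the $m\times m$ Jordan block with eigenvalue $\rho$, and write $f_t=b^\top A_1^ta$. For $s>0$ and $g\in\mathbb R^m$, take
$$A=\begin{pmatrix}A_1&0\\ s^{-1}gb^\top&0\end{pmatrix},\qquad y_0=\binom{sa}{0}.$$
Then $M(A)\le M$. Put $f'_t=s^{-1}b^\top y_t^{(1)}$, where $y^{(1)}$ is the first block. The second block obeys $y^{(2)}_{t+1}=gf'_t+\xi_t^{(2)}$.

As $s\to\infty$, $f'\to f$ in probability. Fix $s$ so that, with probability at least $\frac12$, both $\sigma:=\sum_{t<n}(f'_t)^2\le2$ and $|f'_n|\ge|f_n|/2$.

Give $g$ the prior $N(0,I_m)$. Condition on a path of the first block with these two properties. That path is independent of $g$ and $\xi^{(2)}$, so the posterior mean of $g$ has law $N(0,\frac{\sigma}{1+\sigma}I_m)$.

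The regret is $\mathcal R=\|gf'_n\|-\langle\hat x,gf'_n\rangle$. It satisfies
$$\mathbb E\mathcal R\ge\big(1-\sqrt{2/3}\big)|f'_n|\,\mathbb E\|g\|\ge c|f'_n|\sqrt m,\qquad \mathbb E\mathcal R^2\le4m(f'_n)^2 .$$
By the Paley–Zygmund inequality, $\mathcal R\ge c\sqrt{d\Lambda_0}$ with probability at least $c$ under the prior. Some fixed $g$ attains this probability. ∎

Thus (5) and Corollary 3.3 are optimal for Gaussian noise, throughout their range of validity, up to a factor $CL^{3/2}$.

### 5.2. Undiscounted Ellipsoids

Consider the sets
$$\Omega^0(r)=\big\{B:\|(B-\hat A_0)(V^0_{n-1})^{1/2}\|\le r\big\}.$$
The next theorem allows $r$ to be chosen with knowledge of $A$. Its explosive case uses the repeated-root mechanism of [8].

**Theorem 5.3.** *Let $d\ge8$ and $\Lambda_0\le1$. There is a VAR with $M(A)\le M$, a deterministic initial state, and standard Gaussian noise in one coordinate, for which the following holds with probability at least $c$. Whenever $A\in\Omega^0(r)$, we have $r^2\ge cn\Lambda_0$, and the family (3) built from $\Omega^0(r)$ has $d_w$-diameter at least $c\sqrt n\,\Lambda_0$, even for $\varepsilon=0$.*

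*Proof.* Let $\lambda=\max(\lfloor d/4\rfloor^2/n,\log M)$. Then $\lambda\ge c\Lambda_0$ and $4/n\le\lambda\le1$. If the first term attains the maximum, put $m=\lfloor d/4\rfloor$ and $\rho=1$. Otherwise put $m=1$ and $\rho=\sqrt M$. Define
$$\chi(\zeta)=(1-\rho\zeta)^m,\qquad \Theta=\{\theta\in(-\pi,\pi]:e^{in\theta}=-1\}.$$
Let $\Theta_0$ consist of the $2m$ points of $\Theta$ closest to zero.

Let $g_t$ be i.i.d. standard Gaussian variables. The system has three blocks, and any remaining coordinates are zero.

- The first block is $(s_t,\dots,s_{t-m+1})$, where $(\chi*s)_{t+1}=g_t$.
- The second is noise-free. Its $m$ coordinates span the solutions of $\chi*f=0$.
- The third is noise-free. Its $2m$ coordinates span the real sinusoids with frequencies in $\Theta_0$.

Then $M(A)=\rho^{2m}\le M$. Let $\mathcal L=\{(v^\top y_t)_{t<n}:v\in\mathbb R^d\}$ and $g=(g_t)_{t<n}$. The first row of $(\hat A_0-A)(V_{n-1}^0)^{1/2}$ has norm $\|P_{\mathcal L}g\|$. So $A\in\Omega^0(r)$ forces $r\ge\|P_{\mathcal L}g\|$.

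*A lower bound on the projection.* Let $\psi$ be a real polynomial of degree at most $m$ with $\psi(0)=1$. Write $\chi-\psi=\zeta\,b(\zeta)$. The sequence $b*s$ lies in $\mathcal L$ and solves
$$(\chi*w)_t=((\chi-\psi)*g)_t\qquad(m\le t<n).$$
Because of the second block, every real solution of this equation lies in $\mathcal L$.

Expand $g=\sum_{\theta\in\Theta}\hat g_\theta\phi_\theta$ in the orthonormal basis $\phi_\theta=(e^{i\theta t}/\sqrt n)_{t<n}$. Put $\mu_\theta=\psi(e^{-i\theta})/\chi(e^{-i\theta})$. Then $g-\sum_\theta\mu_\theta\hat g_\theta\phi_\theta$ is a real solution. Using the third block to remove the frequencies in $\Theta_0$, we obtain
$$\|P_{\mathcal L}g\|^2\ge X:=\|g\|^2-\sum_{\theta\notin\Theta_0}|\mu_\theta|^2|\hat g_\theta|^2,\qquad \mathbb EX=n-\sum_{\theta\notin\Theta_0}|\mu_\theta|^2 .$$

*Choice of $\psi$.* If $\rho>1$, take $\psi=1-\zeta/\rho$. Then $|\mu_\theta|^2=1/M$, so $\mathbb EX\ge n(1-1/M)\ge cn\lambda$.

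If $\rho=1$, put $a=m/n$. By the Fejér–Riesz theorem, choose $\psi$ with $\psi(0)=1$, no zeros in the disc, and $|\psi|^2=\kappa(|1-\zeta|^{2m}+a^{2m})$ on the unit circle. Jensen's formula gives
$$-\log\kappa=\frac1{2\pi}\int_{-\pi}^{\pi}\log\Big(1+\frac{a^{2m}}{|1-e^{i\theta}|^{2m}}\Big)d\theta\ge\frac1{2\pi}\int_{-a}^a2m\log\frac a{|\theta|}\,d\theta=\frac{2m^2}{\pi n}.$$
Each $\theta\in\Theta\setminus\Theta_0$ has $|\theta|=(2j+1)\pi/n$ with $j\ge m$, and so $|1-e^{i\theta}|\ge4j/n$. Therefore
$$\sum_{\theta\notin\Theta_0}|\mu_\theta|^2\le\kappa\Big(n-2m+2\sum_{j\ge m}\Big(\frac m{4j}\Big)^2\Big)\le\kappa n .$$
Again $\mathbb EX\ge n(1-\kappa)\ge cn\lambda$.

The variable $X-\mathbb EX$ is a centered Gaussian quadratic form. Its $L^1$, $L^2$ and $L^4$ norms are comparable, so $\mathbb P(X\ge\mathbb EX)\ge c$. On this event, $A\in\Omega^0(r)$ implies $r^2\ge cn\lambda$.

*The diameter.* By Lemma 5.1 and the second block, there is a $v$ such that $f_t=v^\top y_t$ satisfies $\sum_{t<n}f_t^2=1$ and $f_n^2\ge\lambda$. For a unit vector $\mathbf u$, both matrices $B_\pm=\hat A_0\pm r\,\mathbf uv^\top$ lie in $\Omega^0(r)$.

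Take $F'=F_n(B_\pm)$ in (3). The means of the two resulting laws differ in norm by
$$2r\Big|f_n-\frac1n\sum_{t<n}f_t\Big|\ge2r\big(\sqrt\lambda-n^{-1/2}\big)\ge r\sqrt\lambda\ge c\sqrt n\,\lambda .$$
The distance between two means is a lower bound for $d_w$. ∎

For $M=1$, Theorem 5.3 shows that the fixed-design radius $r^2\asymp d$ can be too small by a factor of order $d$. For fixed $d$ and fixed small $\log M>0$, the undiscounted diameter grows at least like $\sqrt n$, while the bound (5) grows only like $\sqrt{\log n}$.

Theorem 5.3 concerns ellipsoids and does not show that the least-squares point forecast is suboptimal. Theorem 5.2 is a worst case over decision problems, so a particular feasible set, such as the simplex, may allow a smaller power of $d$. We do not determine the sharp logarithmic factors or the sharp dependence on $K$.
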